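# Every Codeword at Its Own Rate: Finite-Sample Theory for Vector-Quantized Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Vector-quantized calibrators build the calibration map of each latent region from parameters attached to shared codewords. Barbera et al. (2026) proved that a codeword of frequency $p_k$ is learned at rate $(Np_k)^{-1/2}$. Their result is asymptotic and concerns one codeword of a fixed codebook; growing codebooks were left open. We prove a finite-sample bound for all $K$ codewords at once, allowing a nonconvex and misspecified loss. For balanced codebooks, $N\gtrsim K\log K$ samples suffice under their coupling condition, which is optimal. Without that condition, $N\gtrsim K^2\log K$ samples suffice, and the exponent 2 cannot be lowered for the cross-entropy estimator. For arbitrary frequencies with bounded co-occurrence, weight decay gives a bound for every $N$ and $K$. For Zipf frequencies with exponent $\zeta$, we identify the minimax error of every codeword as $\min\{1,(Np_k)^{-1/2}\}+N^{-(1-1/\zeta)}$, up to a factor $N^{o(1)}$.

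## 1 Introduction

Decisions based on a classifier are only as reliable as its probabilities, and these tend to be worst where data are scarce [3]. A diagnostic model, for instance, may be calibrated on average and still misstate the risk of patients with an unusual combination of features.

Barbera et al. [1] address this problem with Vector Quantization (VQ). Each input is encoded as a sequence of codewords, and its calibration map is assembled from their parameters. Their main theorem says that each codeword is learned at a rate set by its own frequency. A region absent from the calibration set can therefore still have an accurate map.

That theorem fixes the codebook and lets the sample size grow, so every codeword is eventually abundant. It does not say how many samples are needed, whether all codewords are accurate together, or whether rare codewords damage frequent ones. We answer these three questions.

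**Our Contributions.**

- *(i)* We prove a finite-sample error bound and linear expansion for the whole codebook, with constants independent of its size and frequencies (Theorem 1). This gives explicit sample sizes for the frequency rate (Theorem 2).
- *(ii)* Under bounded co-occurrence, we allow arbitrarily rare codewords, including codebooks much larger than the sample. The price is one additive term, essentially the mass of the rare codewords (Theorem 3).
- *(iii)* We prove lower bounds for the leading term, the sample sizes and the additive term (Section 4). In particular, no estimator attains the bound of [1] uniformly over heavy-tailed codebooks.

## 2 Background

**Preliminaries.** A fixed quantizer maps an input to indices $\mathbf s=(s(1),\dots,s(w))$, which identify a cell $\mathcal V$. A fixed head returns scores $\hat{\mathbf p}(\mathbf s)$ over the labels $\mathcal Y$. Extending Dirichlet calibration [2], the model of [1] is

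$$
\boldsymbol\alpha^{(\mathcal V)}=\phi\Big(\sum_{i=1}^w\sigma_i^2\,\mathbf a_{s(i)}\mathbf b_{s(i)}^\top\Big)+\mathbf I,
\qquad
P_\theta(j\mid\mathbf s)\propto\pi_j\,\mathrm{Dir}\big(\hat{\mathbf p}(\mathbf s);\boldsymbol\alpha^{(j,\mathcal V)}\big).
$$

Here $\phi$ is the softplus and $\boldsymbol\alpha^{(j,\mathcal V)}$ is column $j$ of $\boldsymbol\alpha^{(\mathcal V)}$.

As in [1], we fix the scale ambiguities and use free coordinates, any of which may be frozen. Block $\theta_k$ collects the coordinates of $(\mathbf a_k,\mathbf b_k)$. The prior and $\boldsymbol\sigma^2$, if learned, form one additional *global* block. Let $K$ be the number of blocks.

A sample $z=(\mathbf s,y)$ has loss $\ell_z(\theta)=-\log P_\theta(y\mid\mathbf s)$. This depends only on a set $S=S(z)$ of at most $W=w+1$ blocks. Let $p_k=\sum_i\mathbb P(s(i)=k)>0$, with $p_k=1$ for the global block, and let $p_{kl}=\mathbb P(k,l\in S)$. Thus $p_{kk}\le p_k$ and $\sum_kp_k\le W$.

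We observe $N$ i.i.d. samples from a law $P$ that need not belong to the model. Write $P_N$ for the empirical average, $\mathcal L=P\ell_z$ and $\mathcal L_N=P_N\ell_z$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|u\|_\infty=\max_k\|u_k\|$.

**The existing guarantee.** Let $\theta^\star$ be an interior local minimizer of $\mathcal L$. Under nine assumptions (A1)–(A9), Theorem 2 of [1] shows that an $\varepsilon_N$-stationary point satisfies

$$
\|\hat\theta_k-\theta^\star_k\|=O_p\big((Np_k)^{-1/2}\big)+O_p\big(N^{-1/2}\big)+O_p(\varepsilon_N/p_k), \tag{1}
$$

for fixed $k$, fixed codebook and fixed $\boldsymbol\sigma^2$.

Its coupling assumption (A7) reads, in terms of $H=\nabla^2\mathcal L(\theta^\star)$,

$$\|H_{\mathbf x,-\mathbf x}H_{-\mathbf x,-\mathbf x}^{-1}\|\le Mp_k\quad\text{for all }k\text{ and }\mathbf x\in\{\mathbf a_k,\mathbf b_k\}.$$

**Assumptions.** We work on $\Theta=\{\theta:\|\theta-\theta^\star\|_\infty\le R\}$ and assume throughout:

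- **(B1) Smoothness.** For all $z$ and $\theta,\theta'\in\Theta$, we have $\|\nabla\ell_z(\theta)\|\le B$, $\|\nabla^2\ell_z(\theta)\|\le B$ and $\|\nabla^2\ell_z(\theta)-\nabla^2\ell_z(\theta')\|\le B\|(\theta-\theta')_S\|$.
- **(B2) Curvature.** For some $\lambda\in(0,1]$, we have $\nabla^2\mathcal L\succeq\lambda\,\mathrm{diag}(p_kI)$ on $\Theta$.

Condition (B1) is automatic, with $B$ independent of $K$, when the parameters and log-scores are bounded. Condition (B2) follows from the curvature assumption (A4) of [1]. Unlike (A4), it can hold with a fixed constant as $K\to\infty$ (Lemma 2). We do not assume that the empirical loss is convex.

In Section 3, constants $c,C$ depend only on $w,|\mathcal Y|,B,\lambda,R$, and on $\Gamma$ when (B3) below is assumed. For $\delta\in(0,1/2]$, put $\Lambda=\log(2K/\delta)$.

## 3 Methodology

Errors pass between codewords that occur together, and the inverse Hessian then spreads them across the codebook. We first bound this process in general and then solve the resulting inequalities.

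### 3.1 A Bound for the Whole Codebook

We allow weight decay of strength $\tau\ge0$ toward a fixed point $\theta^0$:

$$F_N(\theta)=\mathcal L_N(\theta)+\frac{\tau}{2N}\|\theta-\theta^0\|^2,\qquad F=\mathbb EF_N .$$

Let $\theta^\circ$ be a stationary point of $F$ with $\|\theta^\circ-\theta^\star\|_\infty\le R/4$. For $\tau=0$, this is $\theta^\star$. Define

$$d_k=p_k+\tau/N,\qquad D=\mathrm{diag}(d_kI),\qquad \|u\|_D^2=u^\top Du,\qquad H=\nabla^2F(\theta^\circ),$$

$$G_{kl}=\|(H^{-1})_{kl}\|,\qquad \eta_k=\sqrt{\frac{\Lambda}{Nd_k}},\qquad V_l(\rho)=\frac\Lambda N+\sum_jp_{lj}\rho_j^2 .$$

**Theorem 1 (Whole-Codebook Error Bound).** *There are constants $c_0\le R/8$ and $C_0\ge1$ with the following property. Suppose that a deterministic $\rho\in(0,c_0]^K$ satisfies*

$$\rho_k\ge C_0\Big(\eta_k+\sum_lG_{kl}V_l(\rho)\Big)\quad\text{for all }k. \tag{2}$$

*Then, with probability at least $1-\delta$, $F_N$ has a stationary point $\hat\theta\in\Theta$ such that:*

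- *(a) $\|\hat\theta_k-\theta_k^\circ\|\le\rho_k$ for all $k$;*
- *(b) $\big\|\big(\hat\theta-\theta^\circ+H^{-1}\nabla F_N(\theta^\circ)\big)_k\big\|\le C_0\sum_lG_{kl}V_l(\rho)$ for all $k$;*
- *(c) $\langle\nabla F_N(\theta),\theta-\hat\theta\rangle\ge\frac\lambda2\|\theta-\hat\theta\|_D^2$ for all $\theta\in\Theta$.*

*Proof.* See Appendix A.1. ∎

By (c), $\hat\theta$ is the only stationary point and the only minimizer of $F_N$ in $\Theta$. Inexact optimization is also covered, since every $\theta\in\Theta$ satisfies

$$\|\theta_k-\hat\theta_k\|\le\frac{2\,\|D^{-1/2}\nabla F_N(\theta)\|}{\lambda\sqrt{d_k}}. \tag{3}$$

### 3.2 Growing Codebooks

Take $\tau=0$, which is the objective analyzed in [1]. Put

$$n=N\min_kp_k,\qquad \kappa=1+\max_k\sum_lG_{kl}p_l .$$

**Theorem 2 (Sample Size for the Frequency Rate).** *In each case below, with probability at least $1-\delta$, $\mathcal L_N$ has a unique stationary point $\hat\theta\in\Theta$, inequality (3) holds, and the stated bound holds for all $k$.*

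*(a) If $n\ge C\kappa^2\Lambda$, then*

$$\|\hat\theta_k-\theta_k^\star\|\le C\sqrt{\frac{\Lambda}{Np_k}}+C\,\frac{\kappa\Lambda}{n}.$$

*Under (A7), $\kappa\le C(1+M)$.*

*(b) If $n\ge CK\Lambda$, then $\|\hat\theta_k-\theta_k^\star\|\le C\sqrt{\Lambda/(Np_k)}$, with no coupling assumption.*

*Proof.* See Appendix A.2. ∎

Call a codebook *balanced* if all its frequencies are of order $1/K$. Every codeword of such a codebook attains the rate $\sqrt{\Lambda/(Np_k)}$ once $N\gtrsim K\Lambda$ under (A7), and once $N\gtrsim K^2\Lambda$ without it.

For a fixed codebook, part (b) applies for all large $N$. The estimator of [1] is consistent, so it lies in $\Theta$ with probability tending to one. Hence (b) and (3) recover (1), without assumptions (A6)–(A8).

### 3.3 Rare Codewords

We now drop the lower bound on frequencies and restrict co-occurrence instead:

- **(B3) Bounded co-occurrence.** $p_{kl}\le\Gamma p_kp_l$ for $k\ne l$.

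Pairwise independent slots satisfy (B3) with $\Gamma=1$. Define

$$\mu=\sum_l\min\{p_l,\Lambda/N\}.$$

**Theorem 3 (Arbitrary Frequencies).** *Assume (B3) and $\|\theta^0-\theta^\star\|_\infty\le R/8$. Set $\tau=C_2\Lambda$ for a sufficiently large constant $C_2$, and let $\hat\theta$ minimize $F_N$ over $\|\theta-\theta^0\|_\infty\le R/2$. For every $N$ and $K$, with probability at least $1-\delta$,*

$$\|\hat\theta_k-\theta_k^\star\|\le C\min\Big\{1,\sqrt{\frac{\Lambda}{Np_k}}\Big\}+C\mu\qquad\text{for all }k.$$

*Proof.* See Appendix A.3. ∎

Up to a constant, $\mu$ is at most $\Lambda/N$ times the expected number of distinct codewords in the sample. For Zipf frequencies $p_l\asymp l^{-\zeta}$ with $\zeta>1$, we have $\mu\lesssim(\Lambda/N)^{1-1/\zeta}$.

**Corollary 1 (All Cells at Once).** *Let $e_k$ be the error bound in Theorem 2 or 3. On the same event, every cell, observed or not, satisfies*

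$$\max_y\Big|\log\frac{P_{\hat\theta}(y\mid\mathbf s)}{P_{\theta^\star}(y\mid\mathbf s)}\Big|\le B\sum_{k\in S}e_k .$$

*If $\mathbf a_k,\mathbf b_k,\boldsymbol\sigma^2$ are bounded by $B$ and $B$-Lipschitz on $\Theta$, then also $\|\hat{\boldsymbol\alpha}^{(\mathcal V)}-\boldsymbol\alpha^{(\mathcal V)\star}\|_F\le C\sum_{k\in S}e_k$.*

*Proof.* By (B1), $\ell_z$ is $B$-Lipschitz in $\theta_S$. The matrix inside $\phi$ is a sum of $w$ products of bounded Lipschitz factors, and $\phi$ is 1-Lipschitz. ∎

## 4 Evaluation of Optimality

We test the upper bounds against three questions:

- **Q1:** Can the leading term be improved?
- **Q2:** Does the cross-entropy estimator need the sample sizes in Theorem 2?
- **Q3:** Can any estimator protect frequent codewords from rare ones?

**Q1: The leading term is optimal, including its logarithm.**

**Proposition 1.** *Fix the law of $\mathbf s$, and let the labels follow $P_\theta$, with $\theta$ unknown in a box of constant radius on which (B1) holds. For any estimator $\tilde\theta$, each of the following events has probability at least $1/4$ under some $\theta$:*

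- *(a) for a given $k$, $\|\tilde\theta_k-\theta_k\|\ge c\min\{1,(Np_k)^{-1/2}\}$;*
- *(b) for some $k$, $\|\tilde\theta_k-\theta_k\|\ge c\min\{1,\sqrt{\log K/(Np_k)}\}$, provided $K\ge4$.*

*Proof.* See Appendix A.4. ∎

Thus order $K\log K$ samples are necessary for uniform accuracy on a balanced codebook.

**Q2: Without weak coupling, the quadratic sample size is needed.**

**Theorem 4 (Bias Amplification).** *Fix integers $2\le r<m<r^2$, and put $\gamma=1-\log r/\log m$. There are balanced, well-specified instances with $K\to\infty$, $w=r+m$ and one free coordinate per codeword, such that:*

- *(B1) and (B2) hold uniformly, and $\kappa\le CK^\gamma$;*
- *if $\log K\ll n\ll K^{2\gamma}$, then with probability tending to one every stationary point $\theta\in\Theta$ of $\mathcal L_N$ satisfies*

$$|\theta_1-\theta_1^\star|\ge cK^\gamma/n\gg n^{-1/2}.$$

*Proof.* See Appendix A.6. ∎

Both the term $\kappa/n$ and the requirement $n\gtrsim\kappa^2$ are therefore sharp up to logarithms. Taking $m=r^2-1$ with $r$ large brings $\gamma$ arbitrarily close to $1/2$. So, for each $\epsilon>0$, there is a fixed number of slots for which $K^{2-\epsilon}$ samples do not suffice.

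**Q3: The effect of rare codewords is unavoidable.**

**Theorem 5 (Zipf Codebooks).** *Fix $\zeta>1$. Consider two classes, a uniform prior, $\boldsymbol\sigma^2=\mathbf 1$ and two independent slots with law $\nu_l\propto l^{-\zeta}$ on $K\ge N$ codewords. All free coordinates of $(\mathbf a_k,\mathbf b_k)$ are learned.*

*There are a head, a point $\theta^0$ and a class $\mathcal P$ of label laws that satisfy the hypotheses of Theorem 3 uniformly, with the following property. For every $\epsilon>0$ there is $c>0$ such that, for all large $N$ and every $k$,*

$$\inf_{\tilde\theta}\sup_{P\in\mathcal P}\ \mathbb P\Big(\|\tilde\theta_k-\theta^\star_k\|\ge c\min\{1,(Np_k)^{-1/2}\}+cN^{-(1-1/\zeta)-\epsilon}\Big)\ge\frac14 .$$

*Proof.* See Appendix A.7. ∎

For $K$ polynomial in $N$, Theorems 3 and 5 agree up to $N^{o(1)}$ for every codeword. There is a transition at $\zeta=2$. For $\zeta\ge2$, the statistical rate in (1) survives up to logarithms. For $\zeta<2$, no estimator attains it on the most frequent codewords.

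## 5 Related Work

**Local Calibration.** The model and the idea that codeword frequency controls the error are due to [1]. Recent theory also covers neighborhood-based local corrections [4] and the sample complexity of multicalibration [5]. Those works study different estimators and targets.

**Entrywise Estimation.** We use the leave-one-out method, applied to ranking in [6, 7] and to the hypergraph $\beta$-model in [8]. Vojnović and Wang [9] give existence and mean-square guarantees for that model on general designs.

Two works are closest to Theorem 1. Chen [10] bounds Bradley–Terry errors on general graphs through a self-consistency condition of the same kind as (2). Spokoiny [11] obtains sup-norm expansions for linearly perturbed convex objectives under diagonal dominance. In both settings, the Hessian does not depend on the outcomes. Here it depends on the labels and may be indefinite. We also do not require diagonal dominance, and Theorem 3 needs no minimum frequency.

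**Incidental Parameters.** That many poorly estimated parameters can bias a well-observed one goes back to Neyman and Scott [12]; see [13] for nonlinear panels. A quadratic sample-size barrier is known for general plug-in Z-estimators [14]. Theorem 4 shows that nearly the same barrier occurs when each sample involves only boundedly many parameters.

Theorem 5 uses moment-matching priors, a method from functional estimation [15, 16]. Zeng et al. [17] prove related lower bounds for treatment effects with many discrete categories.

## 6 Conclusion

The frequency rate extends to growing codebooks, with two limits. Strong coupling can raise the sample size needed by cross-entropy training from nearly linear to nearly quadratic. Heavy-tailed usage imposes an error floor on every estimator.

**Limitations and Future Work.** As in [1], the analysis is local and treats the quantizer and head as fixed. We have not optimized the dependence on $w$ and $|\mathcal Y|$. Theorem 3 needs (B3) and a center $\theta^0$ within a fixed distance of the target. Theorem 4 uses a one-parameter subfamily of the model. Theorem 5 uses misspecified label laws and leaves a factor $N^{o(1)}$ open.

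## A Proofs

We use the matrix Bernstein inequality [18, Theorem 1.6]. If $X_i$ are independent centered $m_1\times m_2$ matrices with $\|X_i\|\le b$, and both $\|\sum_i\mathbb EX_iX_i^\top\|$ and $\|\sum_i\mathbb EX_i^\top X_i\|$ are at most $\sigma^2$, then

$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le(m_1+m_2)\exp\Big(-\frac{t^2}{2\sigma^2+2bt/3}\Big).$$

All our dimensions are at most $CK$. Hence, if $\|X\|\le b$ and $\|PXX^\top\|,\|PX^\top X\|\le v$, then for $x\ge\Lambda$, with probability at least $1-e^{-x}$,

$$\|(P_N-P)X\|\le C\big(\sqrt{vx/N}+bx/N\big). \tag{4}$$

Next, (B2) gives $H\succeq\lambda D$. Each block row of $D^{1/2}H^{-1}D^{1/2}$ therefore has Frobenius norm at most $C$, so

$$\sum_ld_lG_{kl}^2\le C/d_k. \tag{5}$$

### A.1 Proof of Theorem 1

**Proof strategy.** We solve the stationarity equation with each block clipped to radius $\rho_k$. Leaving out one codeword at a time shows that the clipping is inactive. A net argument then gives (c) on all of $\Theta$.

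Write $V_l=V_l(\rho)$ and $\|v\|_*=\|D^{-1/2}v\|$. We take $c_0\le1$, so $\eta_k\le\rho_k\le c_0\le1$. The constants $C$ below do not depend on $c_0$ or $C_0$.

Steps 1 and 3 use (4) at most $8K$ times with $x=4\Lambda$. Step 5 fails with probability at most $2e^{-4\Lambda}$. The total failure probability is below $\delta$.

**Step 1: Concentration at $\theta^\circ$.** Let $N_l$ count the samples with $l\in S$, and set

$$g_N=\nabla F_N(\theta^\circ)=(P_N-P)\nabla\ell_z(\theta^\circ),\qquad E=(P_N-P)\nabla^2\ell_z(\theta^\circ).$$

Define $E^{(l)}$ like $E$, with the integrand multiplied by $\mathbf 1\{l\notin S\}$. For $c_0$ small and all $l$, we claim

$$|N_l/N-p_{ll}|\le C\big(\sqrt{p_{ll}\Lambda/N}+\Lambda/N\big),\qquad N_l/N\le2d_l, \tag{6}$$

$$P_N\big[\mathbf 1\{l\in S\}\|\rho_S\|^2\big]\le CV_l, \tag{7}$$

$$\|D^{-1/2}ED^{-1/2}\|\le Cc_0,\qquad\|D^{-1/2}E^{(l)}D^{-1/2}\|\le Cc_0, \tag{8}$$

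$$\|E_{l,\cdot}D^{-1/2}\|\le C\sqrt{V_l}, \tag{9}$$

$$\|(H^{-1}g_N)_l\|\le C\eta_l. \tag{10}$$

Each bound follows from (4):

- Bounds (6) and (7) concern bounded nonnegative scalars. For (6) we also use $\Lambda/N\le c_0^2d_l$.
- For (8), take $b=B/d_{\min}$ and $v=B^2/d_{\min}$. Indeed, $\nabla^2\ell_zD^{-1}\nabla^2\ell_z$ is at most $B^2/d_{\min}$ times the projection onto the blocks in $S$, and the mean of this projection is at most $D$.
- For (9), take $b=B/\sqrt{d_{\min}}$ and $v=B^2\sum_jp_{lj}/d_j$. Then $v\Lambda/N\le B^2V_l$ and $b\Lambda/N\le B\sqrt{\Lambda/N}\le B\sqrt{V_l}$.
- For (10), take $b=B/(\lambda\sqrt{d_ld_{\min}})$ and $v=B^2\sum_jp_jG_{lj}^2\le C/d_l$, using (5).

By (6), every $u$ satisfies

$$P_N\|u_S\|^2\le2\|u\|_D^2,\qquad P\|u_S\|^2\le\|u\|_D^2. \tag{11}$$

**Step 2: Clipped equations.** Let $U=\{u:\|u_k\|\le\rho_k\ \forall k\}$, so that $\theta^\circ+U\subset\Theta$. The blockwise projection $\Pi$ onto $U$ is nonexpansive in $\|\cdot\|_D$. For $u\in U$, put

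$$\Psi_z(u)=\nabla\ell_z(\theta^\circ+u)-\nabla\ell_z(\theta^\circ)-\nabla^2\ell_z(\theta^\circ)u .$$

This vector is supported on $S$. By (B1),

$$\|\Psi_z(u)\|\le B\|\rho_S\|^2,\qquad\|\Psi_z(u)-\Psi_z(u')\|\le B\sqrt W\,c_0\|(u-u')_S\|. \tag{12}$$

We have $\nabla F_N(\theta^\circ+u)=Hu+Q(u)$, where

$$Q(u)=g_N+Eu+P_N\Psi_z(u)=(P_N-P)\nabla\ell_z(\theta^\circ+u)+P\Psi_z(u).$$

Define

$$\xi_l(u)=(P_N-P)\big[\mathbf 1\{l\in S\}\nabla\ell_z(\theta^\circ+u)\big],\qquad Q^{(l)}=Q-\xi_l .$$

The map $Q^{(l)}$ depends only on the samples with $l\notin S$. Up to a term constant in $u$, it equals

$$E^{(l)}u+P_N[\mathbf 1\{l\notin S\}\Psi_z(u)]+P[\mathbf 1\{l\in S\}\Psi_z(u)].$$

By (8), (11), (12) and Cauchy–Schwarz, both $Q$ and $Q^{(l)}$ are $Cc_0$-Lipschitz from $\|\cdot\|_D$ to $\|\cdot\|_*$. Also $\|H^{-1}v\|_D\le\|v\|_*/\lambda$. For $c_0$ small, the maps $\Pi(-H^{-1}Q)$ and $\Pi(-H^{-1}Q^{(l)})$ are thus $\frac12$-contractions of $U$.

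Call their fixed points $\hat u$ and $\hat u^{(l)}$. Set $\hat u^{(l)}=0$ whenever its map is not a $\frac12$-contraction, so that it is always a function of the samples with $l\notin S$. Comparing the two fixed-point equations gives

$$\|\hat u-\hat u^{(l)}\|_D\le\tfrac2\lambda\|\xi_l(\hat u^{(l)})\|_*. \tag{13}$$

**Step 3: Leaving out one codeword.** Condition on which samples contain $l$ and on the values of all other samples. This fixes $\hat u^{(l)}$. The remaining $N_l$ samples are i.i.d. from $P(\cdot\mid l\in S)$.

Let $f$ be a vector function determined by this conditioning. Suppose it vanishes for $l\notin S$, with $\|f\|\le b$ and $P\|f\|^2\le v$. Writing $\bar f=P[f\mid l\in S]$, we have

$$(P_N-P)f=\frac1N\sum_{i:\,l\in S(z_i)}\big(f(z_i)-\bar f\big)+\Big(\frac{N_l}N-p_{ll}\Big)\bar f .$$

The conditional second moment of $f$ is at most $\min\{b^2,v/p_{ll}\}$. By (6), $N_l\le2Np_{ll}+C\Lambda$. Applying Bernstein to the sum and (6) to the last term yields

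$$\|(P_N-P)f\|\le C\big(\sqrt{v\Lambda/N}+b\Lambda/N\big).$$

First take $f=\mathbf 1\{l\in S\}D^{-1/2}\nabla\ell_z(\theta^\circ+\hat u^{(l)})$, with the same $b$ and $v$ as in (9). Then (13) gives $\|\hat u-\hat u^{(l)}\|_D\le C\sqrt{V_l}$.

Next take $f=(\nabla^2\ell_z(\theta^\circ)\hat u^{(l)})_l$, with $b=B\sqrt W$ and $v=B^2V_l$. Since $\Lambda/N\le V_l$, this gives $\|(E\hat u^{(l)})_l\|\le CV_l$. Together with (9),

$$\|(E\hat u)_l\|\le\|(E\hat u^{(l)})_l\|+\|E_{l,\cdot}D^{-1/2}\|\,\|\hat u-\hat u^{(l)}\|_D\le CV_l. \tag{14}$$

**Step 4: The clipping is inactive.** By (7), (12) and (14), $\|(Q(\hat u)-g_N)_l\|\le CV_l$. With (10), we obtain

$$\|(H^{-1}Q(\hat u))_k\|\le C\Big(\eta_k+\sum_lG_{kl}V_l\Big)\le\rho_k$$

once $C_0\ge C$. Thus $\hat u=-H^{-1}Q(\hat u)$. The point $\hat\theta=\theta^\circ+\hat u$ is stationary and satisfies (a) and (b).

**Step 5: Control on all of $\Theta$.** Let $A_z(\theta',\theta'')$ be the average of $\nabla^2\ell_z$ over the segment from $\theta'$ to $\theta''$. Fix $\theta\in\Theta$ and put $u=\theta-\hat\theta$. Then

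$$\langle\nabla F_N(\theta),u\rangle=P_N\big[u^\top A_z(\hat\theta,\theta)u\big]+\tfrac\tau N\|u\|^2 .$$

With $P$ in place of $P_N$, this is at least $\lambda\|u\|_D^2$ by (B2). It remains to prove

$$\big|(P_N-P)\,u^\top A_z(\hat\theta,\theta)u\big|\le\tfrac\lambda2\|u\|_D^2. \tag{15}$$

Set $\epsilon=\lambda/(312B\sqrt W)$ and require $c_0\le\epsilon$. Fix an $\epsilon$-net, of size at most $C$, in each factor of $\Theta$. Let $J=\{k:\|u_k\|>\epsilon\}$. For $k\in J$, let $\theta'_k$ be a net point nearest to $\theta_k$. For $k\notin J$, let $\theta'_k=\theta_k^\circ$. With $u'=\theta'-\theta^\circ$, every $k$ satisfies

$$\|\theta_k-\theta'_k\|\le2\epsilon,\qquad\|u_k-u'_k\|\le2\epsilon,\qquad\|u'_k\|\le3\|u_k\|.$$

Put $\Delta_z=A_z(\theta^\circ,\theta')-\nabla^2\ell_z(\theta^\circ)$ and write

$$u^\top A_z(\hat\theta,\theta)u=u^\top\nabla^2\ell_z(\theta^\circ)u+u'^\top\Delta_zu'+e_z .$$

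By (8), the first term contributes at most $Cc_0\|u\|_D^2$ to (15).

For the last term, (B1) gives $\|A_z(\hat\theta,\theta)-A_z(\theta^\circ,\theta')\|\le2B\sqrt W\epsilon$ and $\|\Delta_z\|\le3B\|u_S\|$. Hence $|e_z|\le26B\sqrt W\epsilon\|u_S\|^2$. By (11), this contributes at most $\frac\lambda4\|u\|_D^2$.

The middle term depends only on $\theta'$ and $z$. It is bounded by $C$ and has second moment at most $C\|u'\|_D^2$. It vanishes if $J$ is empty. For $|J|=j\ge1$, there are at most $(CK)^j$ choices of $\theta'$. Apply (4) to each with $x=j(4\Lambda+\log(CK))$. Simultaneously for all $j$ and $\theta'$,

$$|(P_N-P)u'^\top\Delta_zu'|\le C\big(\|u'\|_D\sqrt{j\Lambda/N}+j\Lambda/N\big).$$

Finally,

$$j\Lambda/N=\sum_{k\in J}d_k\eta_k^2\le(c_0/\epsilon)^2\|u\|_D^2 .$$

So the middle term also contributes at most $Cc_0\|u\|_D^2$. Taking $c_0$ small proves (15). ∎

### A.2 Proof of Theorem 2

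We verify (2), using $\sum_jp_{lj}\le Wp_l$.

**Part (a).** Take $\rho_k=C_0\eta_k+C_1\kappa\Lambda/n$, with $C_1=C_0(1+4WC_0^2)$. If $n\ge C\kappa^2\Lambda$, then $\max_k\rho_k\le2C_0\sqrt{\Lambda/n}\le c_0$. Hence $V_l\le(1+4WC_0^2)p_l\Lambda/n$, and (2) follows from the definition of $\kappa$.

Now assume (A7). For $\mathbf x\in\{\mathbf a_k,\mathbf b_k\}$, block inversion shows that row $\mathbf x$ of $H^{-1}$ is

$$(H^{-1})_{\mathbf x\mathbf x}\,\big[\,I,\ -H_{\mathbf x,-\mathbf x}H_{-\mathbf x,-\mathbf x}^{-1}\big].$$

Since $G_{kk}\le1/(\lambda p_k)$, we get $\sum_{l\ne k}G_{kl}^2\le CM^2$. Cauchy–Schwarz and $\sum_lp_l^2\le W^2$ then give $\sum_lG_{kl}p_l\le C(1+M)$. For the global block, (5) bounds this sum by $C$.

**Part (b).** Take $\rho=2C_0\eta$. Then $V_l\le Cp_l\Lambda/n$ and $\sum_lV_l\le CK\Lambda/N$. By (5),

$$\sum_lG_{kl}V_l\le\frac{C}{\sqrt{p_k}}\Big(\sum_l\frac{V_l^2}{p_l}\Big)^{1/2}\le C\eta_k\sqrt{\frac{K\Lambda}n}.$$

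For $n\ge CK\Lambda$, this is at most $\eta_k$, and $\max_k\rho_k\le c_0$. ∎

### A.3 Proof of Theorem 3

**Lemma 1.** *Let $A$ be symmetric, with $A\succeq\lambda\,\mathrm{diag}(p_kI)$ and $\|A_{kl}\|\le B\Gamma p_kp_l$ for $k\ne l$. Put $\bar H=A+\frac\tau NI$, where $\tau\ge0$. Then*

$$\|(\bar H^{-1})_{kl}\|\le\frac{\mathbf 1\{k=l\}}{\lambda p_k+\tau/N}+C\,\frac{p_l}{d_l}.$$

*Proof.* Split $\bar H=\Delta+O$ into its block-diagonal and off-diagonal parts. Then

$$\bar H^{-1}=\Delta^{-1}-\Delta^{-1}O\Delta^{-1}+\Delta^{-1}O\bar H^{-1}O\Delta^{-1}.$$

We have $\|\Delta_{kk}^{-1}\|\le(\lambda p_k+\tau/N)^{-1}\le(\lambda d_k)^{-1}$ and $\|D^{-1/2}O_{\cdot,l}\|^2\le B^2\Gamma^2Wp_l^2$. Since $\bar H\succeq\lambda D$, the latter gives $\|(O\bar H^{-1}O)_{kl}\|\le Cp_kp_l$. The last two terms thus have blocks of norm at most $Cp_kp_l/(d_kd_l)$. ∎

Under (B1)–(B3), the lemma applies to any average of $\nabla^2\mathcal L$ over points of $\Theta$. Put

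$$\mu_\tau=\frac\tau N\sum_l\frac{p_l}{d_l}\le C_2\mu .$$

If $\mu_\tau$ exceeds a small constant, the theorem follows from $\|\hat\theta-\theta^\star\|_\infty\le R$. We may therefore assume that $\mu_\tau$ is small.

**Step 1: Bias of weight decay.** Let $\bar H(\theta)$ average $\nabla^2F$ between $\theta^\star$ and $\theta$. Stationary points of $F$ are the fixed points of

$$\theta\mapsto\theta^\star+\tfrac\tau N\bar H(\theta)^{-1}(\theta^0-\theta^\star).$$

By Lemma 1, block $k$ of the displacement has norm at most

$$\frac R8\cdot\frac{\tau}{\lambda Np_k+\tau}+C\mu_\tau\le\frac R4. \tag{16}$$

Brouwer's theorem gives a stationary point $\theta^\circ$, with $\|\theta_k^\circ-\theta_k^\star\|$ bounded by the left side of (16).

**Step 2: Solving (2).** Let $\Sigma=\sum_jp_j\rho_j^2$. By (B3), $V_l\le\Lambda/N+p_l\rho_l^2+\Gamma p_l\Sigma$. If $\rho\ge\eta$ and $\tau\ge\Lambda$, Lemma 1 gives

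$$C_0\sum_lG_{kl}V_l\le C'(\rho_k^2+\Sigma+\mu_\tau),$$

with $C'$ independent of $\tau$.

Choose $\rho_k=2C_0\eta_k+C_1\mu_\tau$, where $C_1=2C'(8C_0^2+2)$. Since $\sum_jp_j\eta_j^2\le\mu_\tau$ and $\mu_\tau$ is small, $\Sigma\le(8C_0^2+1)\mu_\tau$. Since $\eta_k\le C_2^{-1/2}$, we can also ensure $\rho_k\le\min\{c_0,1/(2C')\}$. The right side of (2) is then at most

$$C_0\eta_k+\rho_k/2+C_1\mu_\tau/2=\rho_k .$$

**Step 3: Combining the bounds.** The stationary point from Theorem 1 minimizes $F_N$ uniquely on $\Theta$. It lies within $R/8+R/4+R/8=R/2$ of $\theta^0$, so it equals $\hat\theta$. Adding $\rho_k$ to the bias bound (16) proves the claim. ∎

### A.4 Proof of Proposition 1

The score has mean zero under its own law. Taylor's theorem and (B1) therefore give

$$\mathrm{KL}(P_\theta^N\,\|\,P_{\theta'}^N)\le\tfrac{NB}2\sum_kp_k\|\theta_k-\theta_k'\|^2 .$$

For (a), shift block $k$ of the center of the box by $2c\min\{1,(Np_k)^{-1/2}\}$. For small $c$, the divergence is at most $1/2$. By Pinsker's inequality, every test between the two points errs with probability at least $1/4$ under one of them.

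For (b), use $K$ hypotheses. The $k$-th shifts only block $k$, by $2c\min\{1,\sqrt{\log K/(Np_k)}\}$. Each has divergence at most $\frac14\log K$ from the center. By Fano's inequality, every test has worst-case error at least $1-\frac14-\frac{\log2}{\log K}\ge\frac14$.

In both cases, an estimator that beats the stated accuracy identifies the hypothesis. ∎

### A.5 A Two-Class Instance

Take labels $\{0,1\}$, a uniform prior and $\boldsymbol\sigma^2=\mathbf 1$. Fix the scale by $\mathbf a_k=(1,a_k')$, and put

$$\theta_k=(a'_k,b_{k0},b_{k1}),\qquad\theta_k^0=(0,1/w,0).$$

Write $\bar k=k\bmod3$. Fix three distinct interior score vectors $\hat{\mathbf p}^{(0)},\hat{\mathbf p}^{(1)},\hat{\mathbf p}^{(2)}$, and let the head return $\hat{\mathbf p}^{(\bar k)}$ when the last slot holds $k$. A linear head realizes this if one coordinate of each codeword stores the corresponding logit. Let $f_{\mathbf s}(\theta)$ be the log-odds of label 1.

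Suppose that only the coordinates $b_{k1}$ differ from $\theta^0$, and put $t=\sum_jb_{s(j),1}$. With scores $\hat{\mathbf p}^{(i)}$, the log-odds are

$$g_i(t)=\mathrm{const}-\log\mathrm{Beta}\big(\phi(t),1+\log2\big)+\phi(t)\log\hat p^{(i)}_0 .$$

Put $h_i=1/(1+e^{-g_i})$. These functions are real-analytic on $\mathbb R$. The expansion of the digamma function gives

$$g_i'(t)=\log\hat p_0^{(i)}+\frac{1+\log2}{t}+O(t^{-2}),\qquad t\to\infty. \tag{17}$$

In particular, each $h_i$ tends to zero exponentially fast.

**Lemma 2.** *(a) On no interval is $g_i'$ a polynomial in $h_0,h_1,h_2$.*

*(b) Let $w=2$, with slots i.i.d. from a law $\nu$ that gives each residue class mass at least $c_1$. There are $R,\epsilon_0,\lambda,B>0$, depending only on $c_1$ and the scores, with the following property. If the label probabilities $q_{\mathbf s}=\mathbb P(y=1\mid\mathbf s)$ satisfy $|q_{\mathbf s}-P_{\theta^0}(1\mid\mathbf s)|\le\epsilon_0$ for all $\mathbf s$, then the bounds in (B1) and (B2) hold on $\|\theta-\theta^0\|_\infty\le2R$.*

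*Proof.* (a) Such an identity would extend to $\mathbb R$ by analyticity. Then $g_i'$ would converge exponentially fast, contradicting (17).

(b) Write $(U_a,U_0,U_1)=u_{s(1)}+u_{s(2)}$. The derivative of $f_{\mathbf s}$ at $\theta^0$ in direction $u$ is

$$\phi'(1)(\beta_0-\log\hat p_0)U_0-\phi'(0)(\beta_1-\log\hat p_0)U_1+\tfrac12\phi'(0)(\beta_2-\log\hat p_1)U_a .$$

Here $\beta_2$ is a constant, and $\beta_0,\beta_1$ are the values of $\partial_x\log\mathrm{Beta}(x,x')$ at $(\phi(1)+1,\phi(0))$ and $(\phi(0),\phi(0)+1)$. This derivative increases in $x$ and decreases in $x'$, so $\beta_0>\beta_1$.

The directional derivative therefore equals $\langle\omega_{\overline{s(2)}},u_{s(1)}+u_{s(2)}\rangle$, where $\omega_i$ is a fixed invertible linear image of $(1,\log\hat p_0^{(i)},\log\hat p_1^{(i)})$. Three distinct points on the curve $e^x+e^{x'}=1$ are not collinear, so $\omega_0,\omega_1,\omega_2$ span $\mathbb R^3$.

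Let $H_0$ be the Hessian at $\theta^0$ when the labels follow $P_{\theta^0}$. With $\Omega_i=h_i(0)(1-h_i(0))\omega_i\omega_i^\top$,

$$u^\top H_0u=\sum_{i,j}\nu_i\nu_j(u_i+u_j)^\top\Omega_{\bar j}(u_i+u_j). \tag{18}$$

Put $u_\nu=\sum_i\nu_iu_i$ and $v=\sum_i\nu_i\|u_i-u_\nu\|^2$. Averaging over $i$ splits (18) into

$$\sum_{i,j}\nu_i\nu_j(u_i-u_\nu)^\top\Omega_{\bar j}(u_i-u_\nu)+\sum_j\nu_j(u_\nu+u_j)^\top\Omega_{\bar j}(u_\nu+u_j).$$

The first sum is at least $cv$. The second is at least $\max\{0,c\|u_\nu\|^2-Cv\}$. Hence $u^\top H_0u\ge c'(v+\|u_\nu\|^2)=c'\sum_i\nu_i\|u_i\|^2$.

Moving $\theta$ and $q_{\mathbf s}$ as allowed changes the Hessian of each cell by at most $C(R+\epsilon_0)$. This gives (B2) for small $R$ and $\epsilon_0$. Condition (B1) follows from smoothness and compactness. ∎

### A.6 Proof of Theorem 4

**Step 1: The model.** In Appendix A.5, use the constant head $\hat{\mathbf p}^{(0)}$ and freeze $a'_k$ and $b_{k0}$. The function $h_0$ is analytic, bounded and nonconstant, so some $t_0$ has $h_0'(t_0)h_0''(t_0)\ne0$. Put

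$$\theta_k=b_{k1}-t_0/w,\qquad h(t)=h_0(t_0+t),\qquad g(t)=g_0(t_0+t).$$

Then $P_\theta(1\mid\mathbf s)=h(\sum_i\theta_{s(i)})$. Let the labels follow $\theta^\star=0$. Choose $R$ so that, for $|t|\le wR$, we have $g'(t)\neq0$ and the expected loss of a cell has second derivative at least $c$.

**Step 2: The cells.** The codewords are the nodes of a complete $m$-ary tree of depth $d$, with root 1. Each node defines one cell:

- An internal node contributes $r$ copies of itself and one copy of each child. This cell has probability $\varpi$.
- A leaf contributes $w$ copies of itself. This cell has probability $2\varpi$.

Thus $\varpi\asymp p_v\asymp1/K$ and $N\varpi\asymp n$.

Let $(T\theta)_v$ be the sum of the parameters in cell $v$. The diagonal of $T$ is at least $r$, and its off-diagonal part has norm $\sqrt m$. Hence $\|Tu\|\ge(r-\sqrt m)\|u\|$, which gives (B2).

If $v$ lies $j\ge0$ levels below $v'$ in its subtree, then $(T^{-1})_{v'v}=(-1/r)^j/T_{vv}$. All other entries vanish. Put $\kappa_d=(m/r)^d\asymp K^\gamma$. The absolute row sums of $T^{-1}$ are $O(\kappa_d)$, and its absolute column sums are at most 2. Since $H=T^\top\Delta T$ for a diagonal $\Delta$ with entries of order $1/K$, we get $\kappa\le C\kappa_d$.

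The root coefficients $c_v=(T^{-1})_{1v}$ satisfy

$$\sum_v|c_v|=O(\kappa_d),\quad\sum_vc_v^2=O(1),\quad\sum_vc_v=\frac1w,\quad\sum_{v\text{ leaf}}c_v=\frac{(-1)^d\kappa_d}{w}.$$

The second relation uses $m<r^2$, and the third uses $T\mathbf 1=w\mathbf 1$.

**Step 3: The bias at the root.** Since $n\gg\log K$, all cell counts satisfy $n_v=(1+o(1))\mathbb En_v$ with probability tending to one. Condition on such counts, and let $\bar y_v$ be the mean label in cell $v$.

Because $T$ is invertible and $g'\neq0$, a stationary point in $\Theta$ satisfies $h((T\theta)_v)=\bar y_v$ for every $v$. Let $\vartheta$ have three bounded derivatives, with $\vartheta(h(t)-h(0))=t$ for $|t|\le wR$. Then

$$\theta_1=\sum_vc_v\,\vartheta(\bar y_v-h(0)).$$

The variables $\vartheta(\bar y_v-h(0))$ are independent. Each has variance $O(1/n)$ and mean $\beta/n_v+O(n^{-3/2})$, where $\beta=\frac12\vartheta''(0)h(0)(1-h(0))\ne0$. The sum therefore has variance $O(1/n)$ and mean

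$$\frac{\beta}{N\varpi}\Big(\frac1w-\frac{(-1)^d\kappa_d}{2w}\Big)+o(\kappa_d/n).$$

As $\kappa_d/n\gg n^{-1/2}$, Chebyshev's inequality finishes the proof. ∎

### A.7 Proof of Theorem 5

**Proof strategy.** We make $\theta_k^\star$ depend on a nonpolynomial average of the rare parameters. The data reveal only finitely many polynomial moments, because each rare codeword is seen boundedly often.

Use the instance of Lemma 2(b). Let $\mathcal P$ contain the label laws allowed there whose loss has a stationary point $\theta^\star$ with $\|\theta^\star-\theta^0\|_\infty\le R/8$. This point is unique by strict convexity. Conditions (B1)–(B3) hold, with $\Gamma=1$.

We may assume $\epsilon<\zeta-1$. Put $l_0=\lceil N^{(1+\epsilon)/\zeta}\rceil$. Call $l$ *rare* if $l>l_0+3$, and *frequent* otherwise. Since $l_0=o(K)$, the rare codewords have mass

$$\mu_0=\sum_{l\text{ rare}}\nu_l\asymp l_0^{1-\zeta}\ge cN^{-(1-1/\zeta)-\epsilon}.$$

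For small $c$, the two laws used for Proposition 1(a) lie in $\mathcal P$. They give the first term of the lower bound. For $k>l_0$, that term is of constant order and dominates. It remains to prove the lower bound $c\mu_0$ for $k\le l_0$.

**Step 1: A family of label laws.** Put $k'=k+3$, $c_k=1$, $c_{k'}=-\nu_k/\nu_{k'}$, and $c_j=0$ otherwise. Fix a small constant $t_*\le R/16$. Given $t_l\in[-t_*,t_*]$ for each rare $l$, obtain $\theta'$ from $\theta^0$ by setting $b_{l1}=t_l$. Define

$$q_{\mathbf s}=\begin{cases}P_{\theta^0}(1\mid\mathbf s)&\text{if both slots are rare},\\ P_{\theta'}(1\mid\mathbf s)-t_*c_j&\text{if }\mathbf s=(l,j)\text{ with }l\text{ rare and }j\text{ frequent},\\ P_{\theta'}(1\mid\mathbf s)&\text{otherwise.}\end{cases}$$

Since $|c_j|\le4^\zeta$, Lemma 2(b) applies for small $t_*$.

The gradient is $\nabla\mathcal L(\theta')=\mathbb E[(P_{\theta'}(1\mid\mathbf s)-q_{\mathbf s})\nabla f_{\mathbf s}(\theta')]$. Codewords $k$ and $k'$ have equal parameters and residues, so the contributions of cells $(l,k)$ and $(l,k')$ to block $l$ cancel. Thus $\nabla\mathcal L(\theta')=v+v'$, where

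$$v_j=\nu_jc_jZ,\qquad Z=t_*\sum_{l\text{ rare}}\nu_l\psi(t_l),\qquad\psi(t_l)=\nabla_{\theta_k}f_{(l,k)}(\theta').$$

The vector $v'$ comes from the doubly rare cells. It is supported on rare blocks, with $\|v_l'\|\le Cp_l\mu_0$. The function $\psi$ is bounded, and its last coordinate is $g'_{\bar k}$.

**Step 2: Locating the target.** Let $\bar H(\theta)$ average $\nabla^2\mathcal L$ between $\theta'$ and $\theta$. For $A=\bar H(\theta)$ or $A=H_0$, Lemma 1 with $\tau=0$ gives

$$\|(A^{-1}x)_j\|\le\frac{\|x_j\|}{\lambda p_j}+C\sum_l\|x_l\|. \tag{19}$$

So $\theta\mapsto\theta'-\bar H(\theta)^{-1}(v+v')$ maps the box of radius $R/16$ around $\theta'$ into the box of radius $C\mu_0$. For large $N$, Brouwer's theorem gives a stationary point $\theta^\star=\theta'+u$ with $\|u\|_\infty\le C\mu_0$. In particular, the law belongs to $\mathcal P$.

Write $H_0u=-v+x$, where $x=(H_0-\bar H(\theta^\star))u-v'$. On cells with two frequent codewords, the two Hessians differ by $O(\mu_0)$. The other cells containing a frequent $j$ have mass $O(p_j\mu_0)$. Hence $\|x_j\|\le Cp_j\mu_0^2$ for frequent $j$, and $\|x_l\|\le Cp_l\mu_0$ for rare $l$. By (19), $\|(H_0^{-1}x)_k\|\le C\mu_0^2$.

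Put $A_j=\Omega_{\bar j}+\sum_i\nu_i\Omega_{\bar i}$, so that $cI\preceq A_j\preceq CI$. By (18), for any vector $\tilde u$,

$$(H_0\tilde u)_j=\nu_jA_j\tilde u_j+\nu_j\sum_i\nu_i(\Omega_{\bar i}+\Omega_{\bar j})\tilde u_i .$$

For $\tilde u_j=c_jA_k^{-1}Z$, the last sum vanishes and $H_0\tilde u=v$. We conclude that

$$\theta_k^\star=\theta_k^0-A_k^{-1}Z+O(\mu_0^2). \tag{20}$$

**Step 3: Two indistinguishable priors.** Put $m=\lceil1/\epsilon\rceil$. Consider the polynomials of degree at most $m$ in $h_0,h_1,h_2$, as functions on $[-t_*,t_*]$. This finite-dimensional space contains the constants. By Lemma 2(a), it does not contain $g'_{\bar k}$.

Some finitely supported signed measure therefore annihilates the space but not $g'_{\bar k}$. Normalize its positive and negative parts to probability laws $\Pi_0$ and $\Pi_1$. They agree on the space, and $\|\mathbb E_{\Pi_0}\psi-\mathbb E_{\Pi_1}\psi\|\ge c$. Under prior $i$, draw the $t_l$ independently from $\Pi_i$.

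Given the index sequences, each label probability is either constant or affine in a single $h_j(t_l)$. The likelihood thus factors over the rare codewords. The factor of $l$ is a polynomial in $h_0(t_l),h_1(t_l),h_2(t_l)$, of degree at most the number of samples containing $l$.

The two mixtures therefore agree unless some rare codeword occurs in more than $m$ samples. Their total variation distance is at most

$$\sum_{l>l_0}(Np_l)^{m+1}\le CN^{m+1}l_0^{1-\zeta(m+1)}\le CN^{1-\epsilon(m+1)}\to0 .$$

**Step 4: Reduction to testing.** Under either prior, $Z$ has variance at most $C\sum_{l>l_0}\nu_l^2=O(\mu_0^2/l_0)$. By (20), under prior $i$ the target $\theta_k^\star$ lies within $o_p(\mu_0)$ of

$$\theta_k^0-t_*\mu_0A_k^{-1}\mathbb E_{\Pi_i}\psi .$$

These two points are at least $c\mu_0$ apart, uniformly in $k$. Suppose an estimator had error below $c\mu_0/3$ with probability at least $3/4$ throughout $\mathcal P$. It would give a test between the mixtures whose two error probabilities sum to at most $1/2+o(1)$. This contradicts Step 3. ∎
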